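# Sharp Single Proxy Control for Stochastic Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a single proxy of a hidden confounder reveals about a causal effect when the outcome is arbitrarily stochastic and the proxy mechanism is unknown. Xu and Gretton showed how to recover the effect when the outcome is deterministic, and left the stochastic case open. For a continuous proxy with identifiable mixtures, we determine the sharp identified set of the dose-response curve of a bounded outcome. When the outcome admits a treatment bridge, we give explicit bounds. They are valid under completeness alone, and sharp for every law that a regular deterministic model can generate. For such laws, the deterministic estimand is an endpoint exactly when the bridge is monotone. For Gaussian data, Frisch's interval between forward and reverse regression is the exact nonparametric identified set of the average causal derivative. We also obtain sharp sensitivity bounds and finite-sample confidence intervals.

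## 1 Introduction

A hospital that compares high and low doses of a drug learns little if frailer patients tend to receive the high dose. Frailty is a confounder, and it is rarely recorded. Often the hospital does record a *proxy* for it, such as a laboratory measurement at admission. Two suitable proxies identify the causal effect (Miao et al., 2018), but one generally does not (Kuroki and Pearl, 2014).

An analyst with one proxy has two shortcuts. The first is to adjust for the proxy as though it had no noise. The second, due to Xu and Gretton (2023), is to proceed as though the *outcome* had no noise, and let it serve as the second proxy. Xu and Gretton bound the resulting error under bounded additive noise and a stability condition, and leave the stochastic case for future work. The underlying question is which causal effects are compatible with the data when both variables are noisy and neither mechanism is known.

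We answer this question with no restriction on how the treatment or outcome is generated, apart from positivity.

- **The identified set.** Theorem 3.1 describes its closure through signed reweightings of the observed proxy. It reduces to a point only when the proxy shows no confounding.
- **Explicit bounds.** Theorem 3.4 gives bounds around the estimand of Xu and Gretton. Under an observable monotonicity condition, their estimand is itself a bound, whatever the outcome noise.
- **A nonparametric Frisch theorem.** For Gaussian data, the two shortcuts are exactly the endpoints for the average causal derivative, even among nonlinear, non-Gaussian confounders of any dimension (Proposition 3.3).
- **Sensitivity and inference.** Theorem 3.6 gives the worst-case bias at each noise variance. Proposition 4.1 gives confidence intervals.

The main step is a construction that adds latent classes to a model while keeping the observed law exactly fixed and the proxy complete.

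Section 2 sets up the problem, Section 3 contains the identification results, and Section 4 treats estimation. Section 5 gives examples. Longer proofs are in the appendices.

**Related Work.** Point identification from one proxy has required extra structure. Examples are a known proxy mechanism (Kuroki and Pearl, 2014; Vollmer et al., 2026), independence of proxy and treatment given a potential outcome (Park et al., 2024), and linearity with non-Gaussianity (Kivva et al., 2023). Hu et al. (2022) use independent additive errors in a related regression problem.

*Bounds* from forward and reverse regression go back to Frisch (1934), and were developed for linear models by Klepper and Leamer (1984). Ogburn and VanderWeele (2012) sign the bias of proxy adjustment for a binary confounder. Henry et al. (2014) describe identified sets for mixtures with a fixed number of classes. The two closest results are the following. Ghassami et al. (2023) give single-proxy outer bounds assuming a nonnegative latent bridge. D'Haultfœuille (2010) brackets a mean with missing outcomes between a reweighted and an adjusted estimand, assuming that selection is monotone in the outcome and an instrument. We impose no sign or monotonicity condition on unobserved quantities.

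*The tools* come from several sources. Treatment bridges appear in Cui et al. (2024), and our bridge equation is the one used by D'Haultfœuille (2010) and Park et al. (2024). Optimizing over decompositions of a distribution is the method of Bayesian persuasion (Kamenica and Gentzkow, 2011). The covariance problem below was studied by Rochet and Vila (1994) and Rayo and Segal (2010), and we use its solution by Kramkov and Xu (2022). Canay et al. (2013) obtain completeness by perturbing a distribution. Our perturbation must leave the observed distribution unchanged.

## 2 Preliminaries

**Notation.** All spaces are standard Borel. We observe a treatment $A$, a real outcome $Y$ and a proxy $W$. For every $a$, we fix a version $P_a$ of the law of $(W,Y)$ given $A=a$. A subscript $a$, as in $E_a$ or $\mathrm{Cov}_a$, denotes conditioning on $A=a$. The density of $W$ under $P_a$ with respect to $P_W$ is $\pi(a|w)$.

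### 2.1 Problem Setting

A *model* consists of:

- a law $Q$ for the confounder $U\in\mathcal U$;
- a proxy kernel $K(dw|u)$ and an outcome kernel $\rho(dy|a,u)$;
- a density $\pi(a|u)>0$ for $A$ given $U=u$, with respect to $P_A$.

A model must reproduce the observed law. That is, for every $a$,
$$P_a(dw,dy)=\int K(dw|u)\,\rho(dy|a,u)\,\pi(a|u)\,Q(du).\tag{1}$$
In particular, $W\perp(A,Y)\mid U$. We write $Kh(u)=E[h(W)|U=u]$ and $\mu(a,u)=\int y\,\rho(dy|a,u)$. The target is the structural function
$$f_{\rm struct}(a)=\int\mu(a,u)\,Q(du).$$
We call a model *complete* or *regular* if it satisfies the corresponding assumption below.

**Assumption 2.1 (complete).** If $l(U)$ is integrable and $E[l(U)|W]=0$, then $l(U)=0$ almost surely.

This is the integrable version of Assumption 2.2 of Xu and Gretton. Conditioning on $A=a$ gives an equivalent statement, since $l$ can be multiplied by $\pi(a|\cdot)$.

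**Assumption 2.2 (regular).** The space $\mathcal U$ is compact metric, and $K(dw|u)=k(w,u)P_W(dw)$ with $k$ positive and continuous in $u$. No nonzero finite signed measure $m$ satisfies $\int k(w,u)\,m(du)=0$ for almost every $w$.

The last condition is identifiability of mixtures. It implies completeness, by taking $m=lQ$. Regular models include finite confounders with positive, linearly independent proxy densities. They also include proxies $W=g(U)+\text{Gaussian noise}$, with $g$ continuous and injective on a compact set.

Our sharpness results use the following condition on the observed law.

**Assumption 2.3.** The law $P_W$ has no atoms, and at least one regular model exists.

A model is *deterministic at $a$* if $\rho(\cdot|a,u)$ is a point mass for every $u$.

### 2.2 Distance from Monotonicity

Let $Z=(Z_1,Z_2)$ have law $\nu$ with finite second moments. A *signal* is any random variable $S$ defined jointly with $Z$. A set $G\subset\mathbb R^2$ is *monotone* if $(x_1-z_1)(x_2-z_2)\ge0$ for all $x,z\in G$. For a maximal monotone set $G$, put
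$$\ell_G(z)=\sup_{x\in G}\{-(z_1-x_1)(z_2-x_2)\}.$$

**Proposition 2.4** (Kramkov and Xu, 2022, Theorem 3.2 and Lemma B.1 of the arXiv version). *The function $\ell_G$ is nonnegative and vanishes exactly on $G$. Moreover,*
$$d(\nu):=\min_G\int\ell_G\,d\nu=\max_S\{-E\,\mathrm{Cov}(Z_1,Z_2|S)\}.\tag{2}$$

Thus $d$ measures how far $\nu$ is from lying on an increasing curve. As a minimum of linear functionals, it is concave. Finite-valued signals approach the maximum, by quantizing $E[Z|S]$. Transferring a signal along a coupling shows that $d$ is continuous in the 2-Wasserstein distance, and hence measurable.

For $c>0$, we have $-\mathrm{Cov}(Z_1,Z_2|S)\le\mathrm{Var}(Z_1-cZ_2|S)/(4c)$. Averaging and optimizing over $c$ gives
$$0\le d(\nu)\le\tfrac12\{\mathrm{sd}(Z_1)\,\mathrm{sd}(Z_2)-\mathrm{Cov}(Z_1,Z_2)\}.\tag{3}$$

## 3 Identification

Let $\Pi=\{B_j\}$ be a finite partition of the proxy space into sets of positive probability. A *splitting* of $\Pi$ is a finite family $h=(h_{js})$ of bounded functions such that
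$$\sum_s h_{js}=1_{B_j},\qquad E_a[h_{js}(W)|Y]>0\quad\text{almost surely, for every }a.$$
The functions $h_{js}$ may take negative values. Each nevertheless reweights the observed law of $(A,Y)$ into a positive measure, which is a candidate latent class. Adjusting for these classes gives
$$f_h(a)=\sum_{j,s}E[h_{js}(W)]\,\frac{E_a[h_{js}(W)Y]}{E_a[h_{js}(W)]}.\tag{4}$$
These definitions involve only the observed law.

**Theorem 3.1.** *Let $Y\in[0,1]$, and suppose Assumption 2.3 holds. Under pointwise convergence, let $\mathcal F$ be the closure of the set of structural functions of regular models. Let $\mathcal F_\Pi$ be the closure of $\{f_h:h\text{ splits }\Pi\}$. Then $\mathcal F$ is convex, and*
$$\mathcal F=\bigcap_\Pi\mathcal F_\Pi.$$
*For every finite contrast $\theta(f)=\sum_i\omega_if(a_i)$,*
$$\sup_{\text{regular models}}\theta(f_{\rm struct})=\inf_\Pi\ \sup_{h\text{ splits }\Pi}\theta(f_h).$$

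The proof is in Appendix A.2. Each partition gives valid bounds, and sufficiently fine partitions give nearly sharp ones. The models that approach these bounds add only finitely many points to $\mathcal U$. Knowing that the confounder is scalar therefore does not narrow them.

The same construction shows that the impossibility result of Kuroki and Pearl applies to every such law that displays confounding.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, all regular models agree on $f_{\rm struct}(a)$ if and only if $\pi(a|W)$ or $E_a[Y|W]$ is almost surely constant.*

We now derive explicit bounds, first for Gaussian data and then in general.

**Bounds in the linear setting.** Let $(A,Y,W)$ be a centered, nondegenerate Gaussian vector in $\mathbb R^3$. Let $\theta_F$ be the coefficient of $A$ in $E[Y|A,W]$. Write $E[W|A,Y]=c_AA+c_YY$, assume $c_Y\ne0$, and put $\theta_R=-c_A/c_Y$. This reverse regression slope is the slope of the linear bridge of Xu and Gretton.

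**Proposition 3.3.** *In every complete model, $\mu$ has a version differentiable in $a$, and*
$$E[\partial_a\mu(A,U)]=\theta_R+(\theta_F-\theta_R)\,\frac{E\,\mathrm{Var}(Y|A,U)}{\mathrm{Var}(Y|A,W)}.$$
*Over complete models, this average derivative takes exactly the values in the closed interval between $\theta_R$ and $\theta_F$.*

*Proof.* Put $T=Y-\theta_RA$. Then $W\perp A\mid T$, and $A|T\sim N(bT,v)$ for some $b$ and some $v>0$.

For bounded $g(A,T)$, the variable $g-E[g|T]$ has mean zero given $W$. By completeness, it also has mean zero given $U$. Hence $A\perp U\mid T$. The law of $T$ given $(A,U)=(a,u)$ is therefore proportional to
$$\exp\{abt/v-b^2t^2/(2v)\}\,P(dt|u).$$
Differentiating its mean gives
$$\partial_a\mu(a,u)=\theta_R+(b/v)\,\mathrm{Var}(Y|a,u).$$
For the complete model $U=W$, this reads $\theta_F-\theta_R=(b/v)\mathrm{Var}(Y|A,W)$, which proves the formula. The variance ratio lies in $[0,1]$ because $\mathrm{Var}(Y|A,U)=\mathrm{Var}(Y|A,U,W)$.

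For sharpness, put $r_0=\mathrm{Corr}(W,T)\ne0$. For $r\in[|r_0|,1]$, take a Gaussian Markov chain $W-U-T-A$ with $\mathrm{Corr}(U,T)=r$ and $\mathrm{Corr}(W,U)=r_0/r$. It reproduces the observed law, and is complete because Gaussian convolution is injective. As $r$ varies, the variance ratio covers $[0,1]$. ∎

Only the *observed* law is Gaussian here. The competing confounders need not be scalar, Gaussian or linearly related to anything.

**Bounds in the general case.** Fix $a$ with $E_aY^2<\infty$. A *treatment bridge* is a function $q$ with $E_a[q(Y)^2]<\infty$ and
$$E_a[q(Y)|W]=1/\pi(a|W).\tag{5}$$
Its existence is a property of the observed law. When treatment depends on the confounder only through a deterministic potential outcome, the inverse propensity given that outcome solves (5). Section 5 gives stochastic examples.

The two shortcuts of the introduction are
$$f_{\rm adj}=E\big[E_a[Y|W]\big],\qquad f_{\rm det}=E_a[q(Y)Y].$$
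Indeed, suppose $h\in L^2(P_a)$ solves the bridge equation $E_a[h(W)|Y]=Y$ of Xu and Gretton. Then their estimand is $E[h(W)]=E_a[h(W)q(Y)]=f_{\rm det}$.

For a square-integrable function $g$ of the outcome, define the observable quantity
$$D(g)=E_a\Big[d\big(\mathrm{Law}_a((g(Y),Y)\mid W)\big)\Big].$$

**Theorem 3.4.** *Let $q$ be a treatment bridge at $a$.*

*(i) Every complete model satisfies*
$$f_{\rm struct}(a)=f_{\rm det}-E_a\mathrm{Cov}_a(q(Y),Y|U)\tag{6}$$
*and*
$$f_{\rm det}-D(-q)\le f_{\rm struct}(a)\le f_{\rm det}+D(q).\tag{7}$$

*(ii) Suppose $P_W$ has no atoms and some regular model is deterministic at $a$. Then the values of $f_{\rm struct}(a)$ over regular models are dense in the interval (7).*

Part (ii) requires only that a deterministic model fits the data. It need not be the true model. In this case, (7) is exactly what remains of the deterministic analysis once determinism is dropped. For other laws, (7) is valid but may be wider than the set in Theorem 3.1.

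**Corollary 3.5.** *In the setting of Theorem 3.4(i),*
$$\Big|f_{\rm struct}(a)-\frac{f_{\rm adj}+f_{\rm det}}2\Big|\le\frac12E_a\big[\mathrm{sd}_a(q(Y)|W)\,\mathrm{sd}_a(Y|W)\big].\tag{8}$$
*If $q$ is nondecreasing, then $f_{\rm struct}(a)\le f_{\rm det}$. If $q$ is nonincreasing, the inequality is reversed.*

*In the setting of Theorem 3.4(ii), both shortcuts lie in (7). Up to $P_a$-null sets:*

- *$f_{\rm det}$ is an endpoint if and only if $q$ is monotone;*
- *$f_{\rm adj}$ is an endpoint if and only if $q$ is affine.*

For example, let $A$ be binary, and suppose the bridge increases in the control arm and decreases in the treated arm. This is the pattern expected when units with higher outcomes are treated more often. The deterministic estimand of $f_{\rm struct}(1)-f_{\rm struct}(0)$ is then a lower bound on the true effect, under any outcome noise.

**Sensitivity Analysis on Deterministic Confounding.** The *noise variance* of a model at $a$ is $E_a\mathrm{Var}_a(Y|U)$. For $\sigma>0$, put
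$$\Delta_\sigma(g)=\inf_{\lambda\ge0}\{D(g+\lambda y)+\lambda\sigma^2\},$$
where $y$ denotes the identity function.

**Theorem 3.6.** *Let $q$ be a treatment bridge at $a$. Every complete model with noise variance at most $\sigma^2$ satisfies*
$$-\Delta_\sigma(-q)\le f_{\rm struct}(a)-f_{\rm det}\le\Delta_\sigma(q).$$
*In the setting of Theorem 3.4(ii), regular models with noise variance at most $\sigma^2$ give a dense subset of this interval.*

If $q$ is $L$-Lipschitz, then $\pm q+Ly$ is nondecreasing, so the bias is at most $L\sigma^2$. The bound in Theorem 3.4 of Xu and Gretton is linear in the noise amplitude. Ours is quadratic, and allows unbounded, heteroscedastic and non-additive noise.

There is also a version that needs neither completeness nor an exact solution of (5). Suppose $\mu(a,\cdot)=Kh_0$ with $\|h_0\|_{L^2(P_a)}\le H$. Let $g$ be square integrable, with residual of norm $e$ in $L^2(P_a)$ in (5). Then $f_{\rm struct}(a)=E_a[h_0(W)/\pi(a|W)]$ is within $He$ of
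$$E_a[h_0(W)g(Y)]=E_a[g(Y)Y]-E_a\mathrm{Cov}_a(g(Y),Y|U).$$
By inequality (11) below, (7) holds with $g$ in place of $q$ after each end is extended by $He$.

## 4 Methods

We now construct a confidence interval for (7) when $Y\in[0,1]$ and $P(A=a)>0$. Put $I=1\{A=a\}$ and $\bar q=q/P(A=a)$. Equation (5) becomes
$$E[I\bar q(Y)-1\mid W]=0.$$
Let $\mathcal Q$ be the class of $L$-Lipschitz functions from $[0,1]$ to $[-L,L]$, and assume $\bar q\in\mathcal Q$. We observe $n$ independent samples, with empirical mean $\mathbb P_n$.

### 4.1 Maximum Moment Restriction Approach

We first localize the bridge with the kernel moment criterion used by Mastouri et al. (2021). Let $\phi$ be a measurable feature map into a separable Hilbert space, with $\|\phi\|\le1$. Set
$$\tau_m=\frac{\sqrt m+\sqrt{2\log(2/\delta)}}{\sqrt n},\qquad
\hat{\mathcal Q}=\big\{g\in\mathcal Q:\|\mathbb P_n[(Ig(Y)-1)\phi(W)]\|\le(L+1)\tau_1\big\}.$$

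Next, fix a partition $B_1,\dots,B_m$ of the proxy space. For a finite measure $\zeta$ on $[0,1]$ with mass $|\zeta|$, define
$$v_g(\zeta)=|\zeta|\,\max_SE\big[E[g(Y)|S]\,E[Y|S]\big],\qquad Y\sim\zeta/|\zeta|,$$
with $v_g(0)=0$. Put $\hat\zeta_j(dy)=\mathbb P_n(A=a,W\in B_j,Y\in dy)$ and $\hat V(g)=\sum_jv_g(\hat\zeta_j)$. The interval is
$$\hat C=\Big[-\sup_{g\in\hat{\mathcal Q}}\hat V(-g)-6L\tau_m,\ \ \sup_{g\in\hat{\mathcal Q}}\hat V(g)+6L\tau_m\Big].$$
We take $\hat C=[0,1]$ if $\hat{\mathcal Q}$ is empty. The optimization over $g$ is nonconvex, and we make no claim about its computational cost.

### 4.2 Consistency

**Proposition 4.1.** *For every $n$, the interval $\hat C$ contains the interval (7) with probability at least $1-\delta$. Its endpoints converge in probability to those of (7) if, in addition:*

- *the embedding defined by $\phi$ is injective on finite signed measures;*
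- *the solution $\bar q\in\mathcal Q$ is unique up to $P_a$-null sets;*
- *the partitions are nested and generate the Borel sets;*
- *$\delta\to0$ and $\tau_m\to0$.*

The proof is in Appendix B.

## 5 Examples

**Count outcomes.** Let $A$ be binary and $U$ have any dimension. Suppose $Y|A=0,U$ is Poisson with bounded mean $\Lambda(U)$, and the odds of treatment are $ce^{b\Lambda(U)}$ with $b,c>0$. Since $E_0[(1+b)^Y|U]=e^{b\Lambda(U)}$, the function
$$q(y)=P(A=0)\{1+c(1+b)^y\}$$
is an increasing bridge. Thus $f_{\rm det}$ is an upper bound on $f_{\rm struct}(0)$ in every complete model that fits these data.

**Binary confounders.** Suppose the data come from two latent classes with different outcome means at $a$. The two equations $\alpha+\beta\mu(a,u)=1/\pi(a|u)$ give an affine bridge $\alpha+\beta y$. By (8), every complete model has $f_{\rm struct}(a)$ between $f_{\rm adj}$ and $f_{\rm det}$, however many classes it has.

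**Uninformative data.** Let $A$ and $Y$ be binary. Suppose Assumption 2.3 holds and the conditional laws of $(A,Y)$ given $W$ span $\mathbb R^4$. Every decomposition of a cell's probability vector into positive vectors is then a splitting. One part can carry nearly all the mass with $A\ne a$, together with a tiny mass at $A=a$ having any outcome mean. Theorem 3.1 therefore returns the bounds of Manski (1990).

**The benchmark of Xu and Gretton.** Their low-dimensional model is regular and deterministic, so (7) is sharp. In their notation, the bridge is proportional to $\exp\{(a-\Phi(u))^2/0.02\}$, where $u$ is an increasing function of $y$. It is monotone exactly when $a\notin(\Phi(-1),\Phi(1))$. At all other doses, stochastic models that fit the same data exactly put the structural function on both sides of $f_{\rm det}$.

## 6 Conclusion

We have determined, up to closure, what one continuous proxy identifies in regular models with a bounded and otherwise arbitrary outcome. Deterministic single proxy control remains useful in this setting. When a treatment bridge exists, its bias is a conditional covariance with observable bounds, and a monotone bridge determines the sign of that bias. For discrete proxies, the bounds (7) remain valid, but we have not shown that they are sharp.

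## Appendix A: Details of Identifiability

### A.1 Adding latent classes

Fix a regular model, and suppose $P_W$ has no atoms. By Scheffé's lemma, $u\mapsto k(\cdot,u)$ is continuous into $L^1(P_W)$. Hence $Kh$ is continuous for bounded $h$. Put
$$\kappa(w)=\min\{1,\min_uk(w,u)\}>0.$$

**Lemma A.1.** *For $s=1,\dots,N$, let $\alpha_s\ge0$ be a bounded function of $w$, and let $b_s\in C(\mathcal U)$. Suppose that, for all $s$ and $a$,*
$$\nu_{s,a}(dy)=\int b_s(u)\,\pi(a|u)\,\rho(dy|a,u)\,Q(du)$$
*is a nonzero positive measure. Suppose also that, for some $\delta>0$,*
$$\sum_s\alpha_s(w)b_s(u)\le(1-\delta)k(w,u)\quad\text{for all }w,u.\tag{9}$$
*Then, for every small $\eta>0$, there are numbers $c_s\in[E\alpha_s,E\alpha_s+\eta]$ and a regular model on $\mathcal U\sqcup\{1,\dots,N\}$ such that:*

- *on $\mathcal U$, the latent law is $(1-\sum_sc_sb_s)Q$, and $\pi,\rho$ are unchanged;*
- *class $s$ has probability $c_s\int b_s\,dQ$, and $P_a(U=s,Y\in dy)=c_s\nu_{s,a}(dy)$.*

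*Proof. Step 1: perturb the weights.* Let $\mathcal L\subset L^1(P_W)$ consist of the functions $\int k(\cdot,u)\,m(du)$ for finite signed measures $m$. The closed convex hull of the compact set $\{\pm k(\cdot,u):u\in\mathcal U\}$ is compact. Hence the sum of $\mathcal L$ and any finite-dimensional space is contained in a countable union of compact sets.

The set $\mathcal S=\{\xi\in L^1(P_W):\kappa/2\le\xi\le\kappa\}$ is closed and convex. It is not compact. Indeed, the normalized measure $\kappa P_W$ has no atoms, so it admits independent events $C_n$ of probability $1/2$. The functions $\kappa(1+1_{C_n})/2$ are then uniformly separated.

Every nonempty relatively open subset of $\mathcal S$ contains a translated, scaled copy of $\mathcal S$. Compact subsets of $\mathcal S$ are therefore nowhere dense in it. By Baire's theorem, we can successively choose
$$\xi_s\in\mathcal S\setminus\big(\mathcal L+\mathrm{span}\{\alpha_1,\dots,\alpha_N,\xi_1,\dots,\xi_{s-1}\}\big).$$
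Take versions with $\kappa/2\le\xi_s\le\kappa$ everywhere. The functions $\tilde\alpha_s=\alpha_s+\eta\xi_s$ are positive and linearly independent modulo $\mathcal L$. Set $c_s=E\tilde\alpha_s$.

*Step 2: build the model.* If $\eta\sum_s\|b_s\|_\infty<\delta$, then (9) gives
$$r(w,u):=k(w,u)-\sum_s\tilde\alpha_s(w)b_s(u)>0.$$
Its integral over $w$ is $z(u)=1-\sum_sc_sb_s(u)$, which is positive and continuous. On $\mathcal U$, use latent law $zQ$ and proxy density $r/z$.

Put $p_s=\int b_s\,dQ=\int\nu_{s,a}(\mathbb R)\,P_A(da)>0$. Give class $s$ probability $c_sp_s$ and proxy density $\tilde\alpha_s/c_s$. Give it treatment density $\nu_{s,a}(\mathbb R)/p_s$ and outcome law $\nu_{s,a}/\nu_{s,a}(\mathbb R)$.

The latent probabilities sum to one. Relative to $P_W(dw)$, the right side of (1) becomes
$$\int r\,\pi\rho\,dQ+\sum_s\tilde\alpha_s\nu_{s,a}=\int k\,\pi\rho\,dQ.$$
The observed law is therefore unchanged.

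*Step 3: check regularity.* Positivity and continuity are clear. Suppose a signed measure annihilates the new proxy densities. After absorbing $z$ and $c_s$, this means
$$0=\int r(\cdot,u)\,m(du)+\sum_st_s\tilde\alpha_s=\int k(\cdot,u)\,m(du)+\sum_s\Big(t_s-\int b_s\,dm\Big)\tilde\alpha_s.$$
Independence modulo $\mathcal L$ gives $t_s=\int b_s\,dm$ for all $s$. Then $\int k\,dm=0$, so $m=0$ and every $t_s=0$. ∎

**Lemma A.2.** *For $0<\epsilon<1/2$, there is a partition $\Pi_\epsilon=\{B_0,\dots,B_J\}$ into sets of positive probability, with $P_W(B_0)\le\epsilon$, that has the following property. If $\sum_sb_{js}=K1_{B_j}$ for each $j\ge1$, then (9) holds with $\delta=\epsilon$ and*
$$\alpha_{js}=(1-2\epsilon)1_{B_j}/P_W(B_j),\qquad j\ge1.\tag{10}$$

*Proof.* The map $w\mapsto\log k(w,\cdot)$ is measurable into the separable space $C(\mathcal U)$. Partition that space into countably many Borel sets of diameter at most $-\log(1-\epsilon)$. Keep finitely many preimages of positive probability, and let $B_0$ be the rest. Since $P_W$ has no atoms, we can arrange $0<P_W(B_0)\le\epsilon$.

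For $w\in B_j$ with $j\ge1$, averaging over the cell gives
$$k(w,u)\ge(1-\epsilon)K1_{B_j}(u)/P_W(B_j).$$
Now use $(1-2\epsilon)/(1-\epsilon)\le1-\epsilon$. On $B_0$, the left side of (9) is zero. ∎

We will also use the following approximation. Any finite family of measurable functions $\chi_s\ge0$ on $\mathcal U$ that sum to one is a limit, in $Q$-probability, of continuous and strictly positive such families. To see this, approximate each $\chi_s$ by a nonnegative continuous function, add a small constant, and normalize.

### A.2 The identified set

*Proof of Theorem 3.1. Every regular model is approximated by splittings.* Fix a regular model and any partition $\Pi$. A measure that annihilates all functions $Kh$, with $h$ bounded, is zero by Assumption 2.2. By the Hahn–Banach and Riesz theorems, these functions are dense in $C(\mathcal U)$. This duality is classical (Blum and Susarla, 1977).

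Let $(\chi_s)$ be a finite family of positive continuous functions that sum to one. Put $b_{js}=\chi_sK1_{B_j}>0$. For $s\ge2$, choose $h_{js}$ with $Kh_{js}$ uniformly close to $b_{js}$, and set
$$h_{j1}=1_{B_j}-\sum_{s\ge2}h_{js}.$$
Then $Kh_{j1}$ is also close to $b_{j1}$. For sufficiently good approximations, every $Kh_{js}$ is positive. Since $E_a[h_{js}(W)|Y]=E_a[Kh_{js}(U)|Y]$, we have a splitting. Passing to the limit shows that $\mathcal F_\Pi$ contains
$$a\mapsto\sum_{j,s}\Big(\int b_{js}\,dQ\Big)\frac{\int b_{js}\,\pi(a|\cdot)\,\mu(a,\cdot)\,dQ}{\int b_{js}\,\pi(a|\cdot)\,dQ}.$$

Next, let the $\chi_s$ approach the indicators of a finite partition of $\mathcal U$ into sets of positive $Q$-measure. The denominators have positive limits. By dominated convergence, $\mathcal F_\Pi$ contains
$$a\mapsto E\left[\frac{E[\pi(a|U)\mu(a,U)\mid\mathcal G]}{E[\pi(a|U)\mid\mathcal G]}\right],$$
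where $\mathcal G$ records the cells containing $W$ and $U$.

Finally, refine the partition of $\mathcal U$ along a generating sequence. By martingale convergence, the ratio tends almost surely to $\mu(a,U)$. It lies in $[0,1]$, so its expectation tends to $f_{\rm struct}(a)$. Hence $\mathcal F\subset\mathcal F_\Pi$.

*Every splitting of $\Pi_\epsilon$ is close to a regular model.* Let $h$ split $\Pi_\epsilon$. Apply Lemma A.1 with $b_{js}=Kh_{js}$ for $j\ge1$ and the weights (10). The measures
$$\nu_{js,a}(dy)=E_a[h_{js}(W)1\{Y\in dy\}]$$
are positive and nonzero by the definition of a splitting.

In the new model, class $(j,s)$ has probability $c_{js}E[h_{js}]$, with $c_{js}\ge1-2\epsilon$. Its outcome mean is the ratio in (4). Thus its structural function and $f_h$ are both averages of numbers in $[0,1]$, and they share terms of total weight
$$(1-2\epsilon)(1-P_W(B_0))\ge1-3\epsilon.$$
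They differ by at most $3\epsilon$ at every $a$. Letting $\epsilon\to0$ proves the reverse inclusion and the formula for contrasts.

*Convexity.* If $h$ and $h'$ split $\Pi$ and $0<t<1$, then the union of the families $th$ and $(1-t)h'$ also splits $\Pi$. Its value is $tf_h+(1-t)f_{h'}$. Each $\mathcal F_\Pi$ is therefore convex, and so is their intersection. ∎

*Proof of Corollary 3.2.* If $\pi(a|W)$ is constant, it equals one, and completeness gives $\pi(a|U)=1$. If $E_a[Y|W]=c$, completeness gives $\pi(a|U)(\mu(a,U)-c)=0$. In either case, $f_{\rm struct}(a)=E_aY$.

Suppose neither function is constant. On the space of bounded $h$ with $E_ah(W)=0$, the linear functionals $E[h(W)]$ and $E_a[h(W)Y]$ are both nonzero. Choose $h$ on which neither vanishes.

For small $t$, apply Lemma A.1 with $\alpha_\pm=\kappa/2$ and $b_\pm=(1\pm tKh)/2$. Put $c=E\kappa/2>0$. As $\eta\to0$, the new structural function at $a$ tends to
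$$(1-c)f_{\rm struct}(a)+c\big\{E_aY+t^2E[h(W)]\,E_a[h(W)Y]\big\}.$$
This depends on $t$, so regular models disagree. ∎

### A.3 The explicit bounds

*Proof of Theorems 3.4 and 3.6. Validity.* The function
$$l(u)=\pi(a|u)E_a[q(Y)|U=u]-1$$
is $Q$-integrable. By (1) and (5),
$$E[l(U)|W]=\pi(a|W)E_a[q(Y)|W]-1=0.$$
Completeness gives $E_a[q(Y)|U]=1/\pi(a|U)$. Hence
$$f_{\rm struct}(a)=E_a\big[E_a[q(Y)|U]\,E_a[Y|U]\big],$$
where the integral converges absolutely by the Cauchy–Schwarz inequality. This is (6).

Under $P_a$, we have $Y\perp W\mid U$. Conditional on $W$, the confounder is thus a signal in (2). For every square-integrable $g$, and in every model,
$$-E_a\mathrm{Cov}_a(g(Y),Y|U)\le D(g).\tag{11}$$
Taking $g=\pm q$ proves (7). Taking $g=\pm q+\lambda y$ proves the bounds of Theorem 3.6.

*Sharpness.* Fix a regular model that is deterministic at $a$, and take $\Pi_\epsilon$ from Lemma A.2. Given $W\in B_j$ and $U=u$, draw a finite-valued signal $S$ with measurable probabilities $\chi_{js}(u)$. Put $p_{js}=P_a(W\in B_j,S=s)$, and define
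$$x=-(1-2\epsilon)\sum_{j\ge1,\,s}p_{js}\,\mathrm{Cov}_a(q(Y),Y\mid B_j,s),$$
$$v=(1-2\epsilon)\sum_{j\ge1,\,s}p_{js}\,\mathrm{Var}_a(Y\mid B_j,s).$$
Let $\mathcal C_\epsilon$ be the set of all such pairs $(x,v)$. It is convex, since we can choose randomly between two signals and reveal the choice. Its closure contains $(0,0)$, since signals can quantize $(q(Y),Y)$ arbitrarily finely.

We claim that each pair in $\mathcal C_\epsilon$ is a limit of pairs
$$\big(f_{\rm struct}(a)-f_{\rm det},\ \text{noise variance}\big)$$
from regular models. Discard signal values of probability zero. By dominated convergence, we may take the $\chi_{js}$ continuous and positive. Apply Lemma A.1 with $b_{js}=\chi_{js}K1_{B_j}$ and the weights (10).

Given $A=a$, the new class $(j,s)$ has probability $c_{js}p_{js}$ and outcome law $\mathrm{Law}_a(Y|B_j,s)$. The original latent values remain deterministic, so they contribute no variance or covariance. As $\eta\to0$, we have $c_{js}\to1-2\epsilon$. Identity (6) now proves the claim.

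Since $Y$ is a function of $U$ given $A=a$, every finite-valued signal about $Y$ is available within each cell. By (2) and the concavity of $d$,
$$\sup_{\mathcal C_\epsilon}(x-\lambda v)\ge D_\epsilon(\lambda),$$
where
$$D_\epsilon(\lambda)=(1-2\epsilon)\,E_a\Big[1\{W\notin B_0\}\,d\big(\mathrm{Law}_a((q(Y)+\lambda Y,Y)|W)\big)\Big].$$

As $\epsilon\to0$, we have $P_a(W\in B_0)\to0$ by absolute continuity. By (3), the integrands have a common integrable bound when $\lambda$ is bounded. Hence $D_\epsilon(\lambda)\to D(q+\lambda y)$ uniformly on bounded sets of $\lambda$. Taking $\lambda=0$ reaches the upper end of (7).

With a noise constraint, Lagrange duality applies because $\mathcal C_\epsilon$ is convex and contains points with $v<\sigma^2$. It gives
$$\sup\{x:(x,v)\in\mathcal C_\epsilon,\ v<\sigma^2\}\ge\inf_{\lambda\ge0}\{D_\epsilon(\lambda)+\lambda\sigma^2\}.$$
For $\lambda>D(q)/\sigma^2$, the expression in braces exceeds $D(q)\ge\Delta_\sigma(q)$. On the remaining values of $\lambda$, convergence is uniform. The right side therefore has lower limit at least $\Delta_\sigma(q)$. The strict constraint $v<\sigma^2$ is preserved when a pair is approximated by regular models.

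The lower ends follow by replacing $x$ with $-x$ and $q$ with $-q$. Convexity of $\mathcal C_\epsilon$ supplies the intermediate values. ∎

*Proof of Corollary 3.5.* By (5),
$$f_{\rm det}-f_{\rm adj}=E_a\mathrm{Cov}_a(q(Y),Y|W).$$
Substituting (3) shows that the interval (7) is contained in the interval (8). If $q$ is nondecreasing, all its conditional covariances with $Y$ are nonnegative, so $D(q)=0$. The nonincreasing case is symmetric.

Now suppose a regular model exists. Since $k>0$, the laws $\mathrm{Law}_a(Y|W=w)$ are equivalent to $\mathrm{Law}_a(Y)$. If $D(\pm q)=0$, Proposition 2.4 shows that $(\pm q(Y),Y)$ lies almost surely in a monotone set. This proves the statement about $f_{\rm det}$.

The constant signal in (2) shows that $f_{\rm adj}$ lies in (7). If $q$ is affine, (8) is the interval between $f_{\rm adj}$ and $f_{\rm det}$, so $f_{\rm adj}$ is an endpoint.

If $q$ is not affine, condition on $W=w$ and put $Z=(\pm q(Y),Y)$. The variables $1,Z_1,Z_2$ are linearly independent. There is thus a centered function $\xi(Z)$ with $|\xi|\le1$ and $E[\xi Z_1]E[\xi Z_2]>0$. Draw $S=\pm1$ with probabilities $(1\pm\xi)/2$. By the law of total covariance, this signal improves on the constant signal by $E[\xi Z_1]E[\xi Z_2]$. The improvement is strict for both signs of $q$, so $f_{\rm adj}$ is interior. ∎

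## Appendix B: Consistency

*Proof of Proposition 4.1. Stability.* Let $g\in\mathcal Q$, and let $\zeta,\zeta'$ be finite measures on $[0,1]$ with distribution functions $F,F'$. If both are probability measures, transferring a signal along their monotone coupling gives
$$|v_g(\zeta)-v_g(\zeta')|\le2L\int_0^1|F-F'|.\tag{12}$$
For general masses, normalize and use $|v_g(\zeta)|\le L|\zeta|$. This gives
$$|v_g(\zeta)-v_g(\zeta')|\le3L\|\zeta-\zeta'\|_*,\qquad\|\zeta-\zeta'\|_*:=|F(1)-F'(1)|+\int_0^1|F-F'|.$$

*Coverage.* Let $\zeta_j$ be the population version of $\hat\zeta_j$. Put $V_\Pi(g)=\sum_jv_g(\zeta_j)$ and $R_n=\sum_j\|\hat\zeta_j-\zeta_j\|_*$. Then
$$ER_n\le2\sum_j\sqrt{P_W(B_j)/n}\le2\sqrt{m/n}.$$
Changing one observation changes $R_n$ by at most $4/n$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
$$\sup_{g\in\mathcal Q}|\hat V(g)-V_\Pi(g)|\le3LR_n\le6L\tau_m.$$

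The vectors $(I\bar q(Y)-1)\phi(W)$ are centered and have norm at most $L+1$. The norm of their sample mean has expectation at most $(L+1)/\sqrt n$. McDiarmid's inequality therefore gives $\bar q\in\hat{\mathcal Q}$ with probability at least $1-\delta/2$.

By the concavity of $d$,
$$V_\Pi(\pm\bar q)\ge\pm f_{\rm det}+D(\pm q).\tag{13}$$
On the intersection of the two events, $\hat C$ contains (7).

*Convergence.* The class $\mathcal Q$ is compact in the uniform norm, so the empirical moments converge uniformly over $\mathcal Q$ in probability. The population moment is continuous in $g$. By the injectivity and uniqueness assumptions, it vanishes only when $g=\bar q$ on the support of $Y$ under $P_a$. Compactness then implies that all members of $\hat{\mathcal Q}$ approach $\bar q$ uniformly on that support, in probability.

The functional $V_\Pi$ is 1-Lipschitz in this uniform norm. It remains to show that the gap in (13) vanishes. By (12), this gap is at most
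$$2L\int_0^1E_a\big|P_a(Y\le t\mid\text{cell of }W)-P_a(Y\le t\mid W)\big|\,dt,$$
which tends to zero by martingale convergence. ∎
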